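# Constrained Linear Networks Need Exponential Width to Be Benign, Unless the Conjugate Exponent Is Even

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the optimization landscapes of row-wise constrained neural networks require widths that grow with the sample size. We ask whether some width works for all data at once. We show that the answer is no for the usual nonlinear activations and for nonconvex constraints, and that it is yes for linear activation with convex constraints. In the latter case, $m$ neurons per layer express every network with $m$ outputs, but far more are needed to remove confined points. For $\ell_1$- or $\ell_\infty$-constraints on the input layer, the largest width that admits confined points is exactly $\max_k 2^{k-1}\binom mk$, which is of order $3^m/\sqrt m$, at every depth. For $\ell_q$-constraints with $1<q<\infty$, this width is $m^{q/(q-1)}$ up to logarithmic factors if $q/(q-1)$ is an even integer, and it is exponential in $m$ otherwise.

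## 1. Introduction

Width tends to make neural networks easier to optimize, and most theories quantify this effect in terms of the sample size $n$. For example, Venturi et al. (2019) rule out spurious valleys in shallow networks with $n$ neurons; Nguyen (2019) obtains related results for deep networks; and Wang et al. (2020) and Kim et al. (2025) treat ReLU networks with weight decay.

Lederer (2020) establishes such a theory for deep networks with constraints. The rows of the input layer are bounded in $\ell_q$, and the rows of all other layers are bounded in $\ell_1$. He shows that networks with $m$ outputs and $l$ hidden layers have no *confined points*, that is, no parameters without a nonincreasing path to a global minimum, once the width reaches $2m(n+1)^l$. For linear activation, he reduces the bound to $2m(n+1)$.

The sample size in this last bound deserves attention. For $q\ge1$, linear networks of any width of at least $m$ parametrize one and the same convex set of matrices. Moreover, unconstrained linear networks are well behaved: their local minima are global in the absence of bottlenecks (Laurent and von Brecht, 2018), and their least-squares loss has no spurious valleys at any width (Venturi et al., 2019). Weight decay and nonnegativity constraints can create spurious minima in matrix factorization (see Kamber and Parhi, 2026, and Zhang, 2025), but those findings do not address row-wise constraints.

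This suggests a question that does not seem to have been asked: *is there a width that excludes confined points for all data, and if so, what is it?* For linear activation, one might guess that a small multiple of $m$ suffices, or else that the sample size cannot be removed.

In this paper, we show that both guesses are wrong. A data-independent width exists for every $q\ge1$, and it is exponential in $m$ with the sole exceptions $q=2,\frac43,\frac65,\frac87,\dots$ We compute it exactly for $q\in\{1,\infty\}$, and we identify the degree of its polynomial growth in each exceptional case. We also show that no such width exists for $q<1$ or for the usual nonlinear activations.

**Guide to the paper.** Section 2 states the results, and Section 5 discusses their scope. Section 3 explains the two mechanisms behind them, and Section 4 collects the tools. All proofs are in the Appendix.

## 2. Deep-Learning Framework and Main Results

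### 2.1 Feedforward Neural Networks

We work in the framework of Lederer (2020). The networks are
$$g_\Theta[x]:=\Theta^l f^l\bigl[\Theta^{l-1}\cdots f^1[\Theta^0x]\bigr],\qquad \Theta^j\in\mathbb R^{p^{j+1}\times p^j},$$
with depth $l\ge1$, input dimension $p^0=d$, output dimension $p^{l+1}=m$, and minimal width $\underline w:=\min\{p^1,\dots,p^l\}$. The activation functions $f^j:\mathbb R\to\mathbb R$ act elementwise. *Linear activation* means that every $f^j$ is the identity.

Write $|||M|||_q$ for the largest $\ell_q$-(quasi)norm of a row of a matrix $M$. For $q\in(0,\infty]$, the optimization domain is the compact set
$$\mathcal M:=\bigl\{\Theta:\ |||\Theta^0|||_q\le1\ \text{ and }\ |||\Theta^j|||_1\le1\text{ for }j=1,\dots,l\bigr\}.$$
For linear activation, other finite positive radii amount to a rescaling of the inputs.

Given data $(x_1,y_1),\dots,(x_n,y_n)$ and a loss $\ell:\mathbb R^m\times\mathbb R^m\to\mathbb R$ that is convex in its first argument, the objective function is
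$$L[\Theta]:=\sum_{i=1}^n\ell\bigl[g_\Theta[x_i],y_i\bigr].$$
A parameter $\Theta\in\mathcal M$ is a *confined point* if no continuous path in $\mathcal M$ along which $L$ is nonincreasing leads from $\Theta$ to a global minimum.

We write $X:=(x_1,\dots,x_n)$ for the data matrix, $e_i$ for the standard basis vectors, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathrm F}$ for the Frobenius inner product and norm. For $q\ge1$, the conjugate exponent $q^*$ is defined by $1/q+1/q^*=1$.

### 2.2 Critical Widths

**Definition 1 (Critical width).** Fix $m$, $q$, and $l$, and consider linear activation. The *critical width* $W_l[m,q]$ is the supremum of $\underline w$ over all widths, input dimensions, data sets, and convex losses for which $L$ has a confined point.

The central quantity is
$$N[m]:=\max_{1\le k\le m}2^{k-1}\binom mk\ \sim\ \frac{3^{m+1}}{4\sqrt{\pi m}}.$$
It is half the largest number of faces of equal dimension of the $m$-cube. Its values for $m=2,\dots,6$ are $2,6,16,40,120$, and $N[10]=7680$.

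**Theorem 2 (Sufficient width).** Consider linear activation and $q\in[1,\infty]$. If
$$\underline w>\min\Bigl\{N[m],\ \frac m2\max\{2,\operatorname{rank}X\}\Bigr\},$$
then $L$ has no confined points.

For $n\ge2$, the second term improves the bound $2m(n+1)$ by a factor of about four. The first term does not involve the data at all. For connection sparsity ($q=1$) and for bounded input weights ($q=\infty$), it is optimal to the last neuron.

**Theorem 3 (Exact critical width).** For $q\in\{1,\infty\}$, all $m\ge2$, and all $l\ge1$,
$$W_l[m,q]=N[m].$$

For example, such networks with ten outputs are fully expressive at width $10$, can have confined points at width $7680$, and never have any at width $7681$.

For the remaining convex constraints, the answer depends on an arithmetic property of $q$.

**Theorem 4 (Even and non-even exponents).** Let $q\in(1,\infty)$ and $l\ge1$.

1. If $q^*$ is not an even integer, then for all $m\ge6$,
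$$3^{\lfloor m/3\rfloor}\le W_l[m,q]\le N[m].$$
2. If $q^*$ is an even integer, then for all sufficiently large $m$,
$$\frac12\Bigl(\frac{m}{2q^*\log_2m}\Bigr)^{q^*}\le W_l[m,q]\le\frac12\,m^{q^*}.$$
The upper bound holds for all $m\ge2$.

With $100$ outputs and $q=2$, a width of $5001$ thus excludes confined points for all data. With $q=1.99$ or $q=2.01$, the critical width exceeds $10^{15}$.

The lower bounds in Theorems 3 and 4 use the least-squares loss, orthonormal inputs, and labels that a network in $\mathcal M$ fits exactly. The confined points fill a set of positive measure, and they persist under small perturbations of the data.

Our last result shows why the question is about linear activation and $q\ge1$.

**Theorem 5 (No data-independent width).** Fix any $m$, $l$, and $p^1,\dots,p^l$. There are data for which $L$ has a confined point in each of the following cases.

1. The activation is linear, $q<1$, and $\ell$ is the least-squares loss.
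2. The activation functions are locally Lipschitz, $f^1$ is not affine, $f^l\circ\dots\circ f^2$ is injective on the range of $f^1$, $p^1\ge3$, $q\in(0,\infty]$, and $\ell$ is the absolute-deviation loss.

The injectivity condition is void for $l=1$, and it holds at every depth for ReLU, leaky ReLU, sigmoid, and integer powers. Part 2 is a constrained counterpart of the negative results of Venturi et al. (2019), which concern shallow, unconstrained networks with nonnegative activation.

## 3. Underlying Concepts

The upper bounds come from moving parameters into a normal form. The lower bounds come from factorizations that cannot move at all. Throughout this section, the activation is linear and $q\ge1$.

### 3.1 Normal Forms

To *pad* a matrix means to append zero rows and columns until it has the required size.

**Definition 6 (Normal form).** A parameter $\Theta\in\mathcal M$ is in *normal form* if $\Theta^1,\dots,\Theta^l$ are padded copies of the identity matrix $I_m$.

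The parameters in normal form make up a convex set on which $L$ is convex.

**Proposition 7 (Paths to normal forms).** Let $\Theta\in\mathcal M$, and let $D\ge2$ be an integer with $\operatorname{rank}[\Theta^0X]\le D$. If $\underline w>\min\{N[m],mD/2\}$, then a path in $\mathcal M$ along which $L$ is constant joins $\Theta$ to a parameter in normal form.

### 3.2 Jammed Pairs

A *pair of size* $(m,w)$ consists of $A\in\mathbb R^{m\times w}$ and $H\in\mathbb R^{w\times d}$, for some $d$, with $|||A|||_1\le1$ and $|||H|||_q\le1$. We denote the columns of $A$ by $a_i$ and the rows of $H$ by $h_i^\top$, so that $AH=\sum_ia_ih_i^\top$.

**Definition 8 (Jammed pairs).** A pair $(A,H)$ is *jammed* if it has a neighborhood $\mathcal N$ in the set of pairs such that

- (J1) no other pair in $\mathcal N$ has the product $AH$;
- (J2) $AH$ is a limit of matrices $Y$ that satisfy $|||Y|||_q\le1$ and are not products of pairs in $\mathcal N$.

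**Proposition 9 (Jammed pairs yield confined points).** Assume that there is a jammed pair of size $(m',w)$ with $m'\le\min\{m,w\}$. Then, for every depth and all widths with $\underline w=w$, there is a least-squares problem with $m$ outputs, orthonormal inputs, and minimal value zero that has a confined point. In particular, $W_l[m,q]\ge w$.

If the $\ell_q$-ball is a polytope, we can jam one neuron for each pair of opposite faces of the cube in a fixed dimension.

**Proposition 10 (Jammed pairs from the cube).** For $q\in\{1,\infty\}$ and $m\ge2$, there is a jammed pair of size $(m,N[m])$.

If the ball is smooth, neurons can slide along its boundary, and we need a different construction. We let the outputs be the edges of a graph and the neurons be cycles. For $q\in(1,\infty]$, define
$$\phi[t]:=\operatorname{sign}[t]\,|t|^{q^*-1},\qquad \Omega:=\bigl\{u\in\mathbb R^m:\ u^\top s\ne0\text{ for all }s\in\{0,\pm1\}^m\setminus\{0\}\bigr\}.$$
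Each $s\in\{0,\pm1\}^m$ gives a function $\phi_s:\Omega\to\mathbb R$ through $\phi_s[u]:=\phi[u^\top s]$.

**Proposition 11 (Jammed pairs from cycles).** Let $q\in(1,\infty)$. Consider a loopless directed multigraph with $m$ edges, and $w$ simple directed cycles of equal length with indicator vectors $s_1,\dots,s_w\in\{0,1\}^m$. Assume that

1. every edge lies on the same number $r\ge2$ of these cycles;
2. for every vertex, the functions $\phi_{s_i}$ of the cycles through that vertex are linearly independent.

Then there is a jammed pair of size $(m,w)$.

The proof is a second-order argument modeled on prestress stability (Connelly and Whiteley, 1996). Krone and Kubjas (2021) have used rigidity theory in a related way for nonnegative factorizations whose inner dimension equals the rank. Here, the inner dimension can be exponentially larger than the rank.

## 4. Auxiliary Results

### 4.1 Two-Layer Networks

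**Lemma 12 (Two-layer networks).** Let $q\ge1$, let $(A,H)$ be a pair of size $(m,w)$, and let $C$ be a matrix with $\operatorname{rank}[HC]\le D$ for an integer $D\ge2$. If $w>\min\{N[m],mD/2\}$, then a path of pairs along which $AHC$ is constant leads to a pair with $A=(I_m,0)$.

The proof frees a neuron and routes one output through it, as in Freeman and Bruna (2017), Kuditipudi et al. (2019), and Lederer (2020). To free a neuron without using the data, we drive the sign patterns of the columns of $A$ into an antichain. The unsigned antichain condition is known to be necessary for the uniqueness of nonnegative factorizations (Laurberg et al., 2008). The size of the largest antichain of faces of the cube is classical (Metropolis and Rota, 1978), and we bound it by the chain count of Lubell (1966).

### 4.2 The Role of Even Exponents

The next two lemmas reflect that $\phi$ is a polynomial exactly if $q^*$ is an even integer. The same fact singles out even exponents in the isometric theory of $L^p$-spaces (Rudin, 1976).

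**Lemma 13 (Low rank).** Assume that $q^*$ is an even integer. For every pair $(A,H)$ of size $(m,w)$, there is a pair $(A,H')$ with $AH'=AH$ and $\operatorname{rank}H'\le m^{q^*-1}$.

**Lemma 14 (Independence).** Assume that $q^*\in[1,\infty)$ is not an even integer. If $s_1,\dots,s_w\in\{0,\pm1\}^m$ are nonzero and pairwise nonparallel, then $\phi_{s_1},\dots,\phi_{s_w}$ are linearly independent.

### 4.3 Symmetric Neurons

The last lemma supplies the input weights of the jammed pairs, together with a matrix $\Lambda$ that acts as a Lagrange multiplier. We apply $\phi$ to vectors elementwise.

**Lemma 15 (Symmetric neurons).** Let $q\in(1,\infty]$, and let $s_1,\dots,s_w\in\{0,\pm1\}^m$ have $k\ge1$ nonzero entries each. There are a dimension $d$ and a matrix $\Lambda\in\mathbb R^{m\times d}$ such that the vectors $h_i:=\phi[\Lambda^\top s_i/k]$ have the following properties:

1. neither $\Lambda$ nor any $h_i$ has a zero entry;
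2. $\|h_i\|_q=1$ and $\Lambda h_i=s_i$;
3. $\sum_ic_ih_i=0$ implies $\sum_ic_i\phi_{s_i}=0$.

## 5. Discussion

Lederer (2020) remarks that constrained linear networks can have intricate landscapes. Our results make this precise. The function class is convex and stops growing at width $m$, yet confined points can survive up to a width that is exponential in $m$. The obstruction lies entirely in the parametrization, and our bounds are the same at every depth. The data-independent upper bounds also hold for finite convex population risks, because their proofs, applied with $X=I_d$, keep the product $\Theta^l\cdots\Theta^0$ fixed on the way to the normal form.

The results have two limitations. First, they describe the worst case. By Theorem 2, exponential widths are needed only for data of exponential rank, and we do not estimate the heights of the barriers. Second, Theorem 4 does not determine the base of the exponential in Part 1 or the logarithmic factor in Part 2.

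## Appendix A. Proofs

We repeatedly use the following *barrier criterion*. Suppose that a closed set $\mathcal B\subset\mathcal M$ contains $\Theta$ but no global minimum, and that $L>L[\Theta]$ on the boundary of $\mathcal B$ relative to $\mathcal M$. Then $\Theta$ is a confined point, because every path to a global minimum meets that boundary.

### A.1 Proofs of Theorems 2, 3, and 4

**Proof of Theorem 2.** A global minimum $\Gamma$ exists by compactness. Let $\Theta\in\mathcal M$. Proposition 7 with $D=\max\{2,\operatorname{rank}X\}$ joins $\Theta$ and $\Gamma$, at constant loss, to normal forms $\Theta'$ and $\Gamma'$. The segment from $\Theta'$ to $\Gamma'$ lies in $\mathcal M$ and changes only the input layer. On this segment, $L$ is convex and minimal at the endpoint $\Gamma'$, and hence it is nonincreasing. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. Since $N[m]\ge m$, Propositions 9 and 10 give the lower bound. ∎

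**Proof of Theorem 4.**

*Step 1: upper bounds.* Part 1 follows from Theorem 2. For Part 2, let $\Theta\in\mathcal M$, and apply Lemma 13 to the pair $(\Theta^l\cdots\Theta^1,\Theta^0)$. Moving $\Theta^0$ along the segment to $H'$ stays in $\mathcal M$ and does not change the network. If $\underline w>m^{q^*}/2$, Proposition 7 then applies with $D=m^{q^*-1}\ge2$. We conclude as in the proof of Theorem 2.

*Step 2: a family of cycles.* We use a layered de Bruijn graph. Fix integers $b\ge2$, $\tau\ge1$, and $k>\tau$, and an alphabet with $b$ letters.

- The vertices are the pairs $(j,\omega)$, where $j\in\mathbb Z/k\mathbb Z$ and $\omega$ is a word of length $\tau-1$.
- The edges are the pairs $(j,\omega_1\cdots\omega_\tau)$. Such an edge leads from $(j,\omega_1\cdots\omega_{\tau-1})$ to $(j+1,\omega_2\cdots\omega_\tau)$.
- Every word $z$ indexed by $\mathbb Z/k\mathbb Z$ defines the simple cycle with edges $(j,z_j\cdots z_{j+\tau-1})$, $j\in\mathbb Z/k\mathbb Z$. We denote its indicator vector by $s_z$.

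There are $m'=kb^\tau$ edges and $w=b^k$ cycles, and every edge lies on $b^{k-\tau}\ge2$ of the cycles. By Propositions 9 and 11, we obtain $W_l[m,q]\ge w$ once we have checked the independence condition and $m'\le\min\{m,w\}$.

*Step 3: non-even exponents.* Take $b=3$, $\tau=1$, and $k=\lfloor m/3\rfloor\ge2$. Then $m'=3k\le\min\{m,3^k\}$. The vectors $s_z$ are pairwise nonparallel, so Lemma 14 gives the independence.

*Step 4: even exponents.* Take $b=2$, let $\tau$ be the largest integer with $q^*\tau2^\tau\le m$, and set $k=q^*\tau-1$. Then $m'\le m$. For large $m$, we also have $k>\tau$ and $m'\le w$. The choice of $\tau$ gives $\tau+1\le\log_2m$ and $m<q^*(\tau+1)2^{\tau+1}$, and therefore
$$w=\frac12(2^\tau)^{q^*}\ge\frac12\Bigl(\frac m{2q^*\log_2m}\Bigr)^{q^*}.$$

The cycles through a given vertex correspond to the words with $\tau-1$ prescribed consecutive letters. The other $(q^*-1)\tau$ positions split into $q^*-1$ consecutive blocks of length $\tau$. For each such word $z$, the blocks specify $q^*-1$ edges of its cycle, and no other cycle through the vertex contains all of them. The product of the corresponding coordinates of $u$ is thus a monomial that occurs in the polynomial $\phi_{s_z}[u]=(u^\top s_z)^{q^*-1}$ and in the polynomial of no other cycle through the vertex. Since $\Omega$ is open and nonempty, this proves the independence. ∎

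### A.2 Proof of Theorem 5

In both parts, we set $w:=p^1$ and give all outputs except the first the label zero. These outputs add a nonnegative term to $L$, which vanishes at the parameters that we construct.

**Proof of Part 1.** Let $d=n=w+1$ and $x_i=e_i$. Let $A$ be the first row of $\Theta^l\cdots\Theta^1$, and set $H:=\Theta^0$ and $z^\top:=AH$. Choose a parameter $\Theta_\circ$ with
$$A_\circ=(1/w,\dots,1/w),\qquad H_\circ=(I_w,0),$$
and all other outputs zero. Take $z_\circ+\lambda$ as the vector of labels of the first output, where $\lambda:=(1,\dots,1,3)^\top$. Then
$$L[\Theta]-L[\Theta_\circ]\ge\|z-z_\circ\|_2^2-2(\lambda^\top z-1),$$
with equality if the other outputs vanish. The choice $z=e_{w+1}$ makes the right-hand side negative, so $\Theta_\circ$ is not a global minimum.

If $\|v\|_q\le1$ and $v$ is close to $e_i$ for some $i\le w$, then $v_i\le v_i^q\le1-\sum_{j\ne i}|v_j|^q$. Since $|t|^q>3|t|$ for small $t\ne0$, it follows that $\lambda^\top v\le1$, with equality only for $v=e_i$.

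For $(A,H)$ close to $(A_\circ,H_\circ)$, the entries of $A$ are positive and sum to at most one. Hence $\lambda^\top z\le1$, with equality only if $H=H_\circ$. For such pairs, $L[\Theta]\le L[\Theta_\circ]$ therefore forces $z=z_\circ$, $H=H_\circ$, and $A=A_\circ$. The barrier criterion applies to the set of all $\Theta$ whose pair lies in a small closed ball around $(A_\circ,H_\circ)$. ∎

**Proof of Part 2.** The idea is to trap the networks between two networks that use disjoint inputs. Let $d=2w$, write the inputs as $(u,v)\in\mathbb R^w\times\mathbb R^w$, and let $g_\Theta$ denote the first output. Define
$$G[u]:=(f^l\circ\dots\circ f^2)\Bigl[\frac1w\sum_{i=1}^wf^1[u_i]\Bigr],\qquad G_0[u,v]:=G[u],\qquad G_1[u,v]:=G[v].$$
Both $G_0$ and $G_1$ are realized in $\mathcal M$, with all other outputs zero.

*Step 1: $G$ is neither invariant along a nonzero direction nor constant on an affine hyperplane.* By injectivity, it suffices to consider $\sum_if^1[u_i]$.

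Invariance along a nonzero direction makes $f^1[s+t]-f^1[s]$ independent of $s$ for every $t$. Since continuous additive functions are linear, $f^1$ would be affine.

Constancy on a hyperplane implies, because $w\ge3$, that $f^1[\alpha+\beta s+\gamma t]+f^1[s]+f^1[t]$ is constant in $(s,t)$ for some $\alpha,\beta,\gamma$. If $\beta\gamma=0$, then $f^1$ is constant. Otherwise, $f^1[\alpha+\cdot]-f^1[\alpha]$ is additive. Again, $f^1$ would be affine.

*Step 2: isolation.* Let $\mathcal S$ be the set of all $\Theta\in\mathcal M$ such that $g_\Theta$ lies between $G_0$ and $G_1$ at every input. Let $\mathcal S_0$ be its compact subset on which $g_\Theta=G_0$. We claim that $\mathcal S_0$ has positive distance from $\mathcal S\setminus\mathcal S_0$.

Suppose that $\Theta_\nu\in\mathcal S\setminus\mathcal S_0$ converge to $\Theta\in\mathcal S_0$. Split the input layers into square blocks $(P_\nu,R_\nu)\to(P,R)$. The kernel of $(P,R)$ has dimension at least $w$, and $G_0$ is invariant along it. By Step 1, it equals $\{0\}\times\mathbb R^w$. Hence $R=0$, the matrix $P$ is invertible, and $Q_\nu:=P_\nu^{-1}R_\nu\to0$.

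The value $g_{\Theta_\nu}[u,v]$ depends only on $u+Q_\nu v$. Since $\Theta_\nu\in\mathcal S$, we obtain
$$g_{\Theta_\nu}\bigl[u+Q_\nu(u-v),v\bigr]=g_{\Theta_\nu}[u,u]=G[u].$$
In particular, $Q_\nu\ne0$, because $\Theta_\nu\notin\mathcal S_0$. Using $\Theta_\nu\in\mathcal S$ again gives
$$\bigl(G[u+Q_\nu(u-v)]-G[u]\bigr)\bigl(G[v]-G[u]\bigr)\le0\qquad\text{for all }u,v.\tag{1}$$

Pass to a subsequence with $Q_\nu/\|Q_\nu\|_{\mathrm F}\to Q\ne0$. The function $G$ is locally Lipschitz and thus differentiable almost everywhere. There is a point of differentiability $u$ with $\zeta:=Q^\top\nabla G[u]\ne0$, since otherwise $G$ would be invariant along the columns of $Q$. Dividing (1) by $\|Q_\nu\|_{\mathrm F}$ and taking the limit yields
$$\zeta^\top(u-v)\,\bigl(G[v]-G[u]\bigr)\le0\qquad\text{for all }v.$$
Thus $G\ge G[u]$ on one side of the hyperplane $u+\zeta^\perp$ and $G\le G[u]$ on the other. By continuity, $G$ is constant on the hyperplane, which contradicts Step 1.

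*Step 3: the data.* Choose $\eta>0$ so small that $\mathcal B:=\{\Theta\in\mathcal M:\operatorname{dist}[\Theta,\mathcal S_0]\le\eta\}$ meets $\mathcal S$ only in $\mathcal S_0$. By compactness, there is a finite set $\mathcal X$ of inputs with two properties. For every $\Theta$ on the boundary of $\mathcal B$, the network $g_\Theta$ fails to lie between $G_0$ and $G_1$ somewhere on $\mathcal X$. For every $\Theta\in\mathcal B$, it differs from $G_1$ somewhere on $\mathcal X$.

Include every $x\in\mathcal X$ in the data $M$ times with label $G_0[x]$ and $M+1$ times with label $G_1[x]$. Up to a constant, the loss of the first output is
$$M\sum_{x\in\mathcal X}\bigl(|g_\Theta-G_0|+|g_\Theta-G_1|-|G_0-G_1|\bigr)[x]+\sum_{x\in\mathcal X}|g_\Theta-G_1|[x].$$
Both sums are nonnegative and vanish for $g_\Theta=G_1$. The second is positive on $\mathcal B$, so $\mathcal B$ contains no global minimum. The first vanishes for $g_\Theta=G_0$ and is bounded away from zero on the boundary of $\mathcal B$. For large $M$, the barrier criterion applies to our realization of $G_0$. ∎

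### A.3 Proof of Proposition 7

We treat the layers $j=l,l-1,\dots,1$ in turn. At stage $j$, the layers above $j$ are already padded identities, so only the first $m$ rows of $\Theta^j$ affect the network. Shrink the other rows to zero.

Now apply Lemma 12 with $A$ the first $m$ rows of $\Theta^j$, with $H=\Theta^{j-1}$, and with $C=\Theta^{j-2}\cdots\Theta^0X$, where $C=X$ for $j=1$. The exponent in the lemma is $1$ for $j\ge2$ and $q$ for $j=1$. The rank condition holds because $\Theta^0$ does not change before the last stage. The lemma turns $\Theta^j$ into a padded identity without changing the outputs on the data. ∎

### A.4 Proof of Proposition 9

Let $(A,H)$ be jammed, and choose $\eta>0$ such that all pairs within distance $\eta$ of $(A,H)$ lie in $\mathcal N$. By (J1) and compactness, there is a $\delta>0$ with $\|A'H'-AH\|_{\mathrm F}\ge2\delta$ for all pairs $(A',H')$ at distance exactly $\eta$. Take $Y$ as in (J2) with $\|Y-AH\|_{\mathrm F}<\delta$. Use the inputs $e_1,\dots,e_d$, and use the padded columns of $Y$ as labels.

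Choose $j\in\{1,\dots,l\}$ with $p^j=w$. For $\Theta\in\mathcal M$, let $A_\Theta$ consist of the first $m'$ rows of $\Theta^l\cdots\Theta^j$, and set $H_\Theta:=\Theta^{j-1}\cdots\Theta^0$. These matrices form a pair, because $|||MM'|||_q\le|||M|||_1\,|||M'|||_q$ for all $q\ge1$. Moreover,
$$L[\Theta]\ge\|A_\Theta H_\Theta-Y\|_{\mathrm F}^2.$$
Let $\mathcal B$ be the set of all $\Theta$ whose pair is within distance $\eta$ of $(A,H)$. Then:

1. The padded parameter $(A,I_w,\dots,I_w,H)$ lies in $\mathcal B$ and has loss less than $\delta^2$, whereas $L>\delta^2$ on the boundary of $\mathcal B$.
2. The padded parameter $(I_{m'},\dots,I_{m'},Y)$ lies in $\mathcal M$ and has loss zero, whereas $L>0$ on $\mathcal B$.

The barrier criterion finishes the proof. Both comparisons are strict inequalities on compact sets, so they survive small changes of the data and of the starting point. ∎

### A.5 Proof of Proposition 10

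Since $2\binom m2\ge m$, the maximum defining $w:=N[m]$ is attained at some $k\ge2$. From each antipodal pair of vectors in $\{0,\pm1\}^m$ with $k$ nonzero entries, select one. Let these vectors $s_1,\dots,s_w$ be the columns of $S$. Every row of $S$ has $r=kw/m\ge2$ nonzero entries, so $A:=S/r$ satisfies $|||A|||_1=1$.

We claim that there are matrices $H$ and $\Lambda$ with the following properties:

- (a) the $h_i$ are linearly independent, and $\Lambda h_i=s_i$;
- (b) for all $a$ close to $a_i$, the vector $h_i$ is the unique maximizer of $h\mapsto a^\top\Lambda h$ on the $\ell_q$-unit ball;
- (c) some matrix $Z$ with $|||Z|||_q\le1$ satisfies $\langle\Lambda,Z\rangle>m$.

For $q=1$, take $H=(I_w,0)\in\mathbb R^{w\times(w+1)}$ and $\Lambda=(S,\frac32e_1)$. Property (a) is clear. The $i$th entry of $\Lambda^\top s_i$ is $k$, and the others have absolute value at most $\max\{k-1,3/2\}<k$, which gives (b). The $\ell_\infty$-norms of the rows of $\Lambda$ sum to $m+1/2$, which gives (c).

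For $q=\infty$, take $\Lambda$ and $h_i=\operatorname{sign}[\Lambda^\top s_i]$ from Lemma 15. Lemmas 14 and 15 give (a), and (b) holds because $\Lambda^\top s_i$ has no zero entries. For (c), let $\lambda^\top$ be a row of $\Lambda$. We have $|\lambda^\top h_i|=1$ for $r\ge2$ indices $i$. If $\|\lambda\|_1\le1$, all these $h_i$ would equal $\pm\operatorname{sign}[\lambda]$, because $\lambda$ has no zero entries. This contradicts (a). Hence every row of $\Lambda$ has $\ell_1$-norm greater than one, and $Z=\operatorname{sign}[\Lambda]$ satisfies (c).

In both cases, every pair $(A',H')$ close to $(A,H)$ satisfies
$$\langle\Lambda,A'H'\rangle=\sum_i{a_i'}^\top\Lambda h_i'\le\sum_i{a_i'}^\top s_i\le\sum_{\mu,i}|A'_{\mu i}|\le m=\langle\Lambda,AH\rangle.\tag{2}$$
If $A'H'=AH$, equality holds throughout. Then (b) gives $H'=H$, and (a) gives $A'=A$. This is (J1).

For $\varepsilon\in(0,1)$, the matrix $Y=(1-\varepsilon)AH+\varepsilon Z$ satisfies $|||Y|||_q\le1$ and $\langle\Lambda,Y\rangle>m$. Together with (2), this gives (J2). ∎

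### A.6 Proof of Proposition 11

Let $k$ be the length of the cycles, let $S:=(s_1,\dots,s_w)$ and $A:=S/r$, and take $\Lambda$ and $H$ from Lemma 15. The vectors $h_i$ of the cycles through any one vertex are linearly independent. The same is then true for the cycles through any one edge.

Suppose that (J1) fails for every neighborhood. Then there is a sequence of pairs $(A+E,H+F)$ with
$$EH+AF+EF=0,\qquad 0<\rho:=\|E\|_{\mathrm F}+\|F\|_{\mathrm F}\to0.\tag{3}$$
Passing to a subsequence, we can assume that $(E,F)/\rho\to(\bar E,\bar F)\ne0$. We write $E_i$ for the columns of $E$ and $F_i^\top$ for the rows of $F$, and likewise for the limits.

*Step 1: consequences of the constraints.* Set
$$\gamma:=\sum_{(\mu,i):\,S_{\mu i}=0}|E_{\mu i}|,\qquad \beta_i:=-s_i^\top\Lambda F_i.$$
Summing the constraints on the rows of $A+E$ gives $m\ge\langle S,A+E\rangle+\gamma$. Since $\langle S,A\rangle=m$, this means that $\gamma\le-\langle S,E\rangle$.

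The function $\|\cdot\|_q^q$ has the gradient $q\,\phi^{-1}[h_i]=q\Lambda^\top s_i/k$ at $h_i$. Since $h_i$ has no zero entries, the function is smooth near $h_i$ with a positive definite Hessian. Hence $\|h_i+F_i\|_q\le1=\|h_i\|_q$ implies $\beta_i\ge c\|F_i\|_2^2$ for a constant $c>0$ and all small $\rho$.

The inner product of (3) with $\Lambda$ reads $\langle S,E\rangle-\frac1r\sum_i\beta_i+\langle\Lambda,EF\rangle=0$. Therefore,
$$\gamma+\frac1r\sum_i\beta_i\le\langle\Lambda,EF\rangle=O(\rho^2).\tag{4}$$
All terms on the left are nonnegative. Dividing (4) by $\rho$ shows that each $\bar E_i$ is supported on the $i$th cycle and that $s_i^\top\Lambda\bar F_i=0$. Dividing (4) by $\rho^2$ shows that
$$\frac cr\|\bar F\|_{\mathrm F}^2\le\sum_i\bar E_i^\top\Lambda\bar F_i.\tag{5}$$

*Step 2: each $\bar E_i$ is a circulation.* Dividing (3) by $\rho$ gives $\bar EH+A\bar F=0$. Fix a vertex, and let $v\in\mathbb R^m$ equal $1$ on its incoming edges, $-1$ on its outgoing edges, and $0$ elsewhere. Then $v^\top A=0$, and hence
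$$\sum_i(v^\top\bar E_i)\,h_i=0.$$
By Step 1, only the cycles through the vertex contribute to this sum. Their vectors $h_i$ are independent, so $v^\top\bar E_i=0$ for all $i$.

As the vertex was arbitrary, $\bar E_i$ takes equal values on consecutive edges of the $i$th cycle. Thus $\bar E_i$ is a multiple of $s_i$.

*Step 3: proof of (J1).* Since $s_i^\top\Lambda\bar F_i=0$, the right-hand side of (5) vanishes. Hence $\bar F=0$ and $\bar EH=0$. Every row of $\bar E$ is supported on the cycles through one edge, so independence gives $\bar E=0$. This contradicts $(\bar E,\bar F)\ne0$. Thus (J1) holds in a ball of some radius $2\eta>0$ around $(A,H)$.

*Step 4: proof of (J2).* Let $\mathcal N$ be the ball of radius $\eta$. Every row of $AH$ is an average of $r\ge2$ distinct unit vectors, so $|||AH|||_q<1$ by strict convexity. Hence $Y:=(1+\varepsilon)AH$ satisfies $|||Y|||_q\le1$ for small $\varepsilon>0$.

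Suppose that $Y=A'H'$ for a pair in $\mathcal N$. For small $\varepsilon$, the pair $(A'/(1+\varepsilon),H')$ lies in the ball of radius $2\eta$ and has the product $AH$. It differs from $(A,H)$, because $|||A'/(1+\varepsilon)|||_1<1=|||A|||_1$. This contradicts Step 3. ∎

### A.7 Proof of Lemma 12

For $s,s'\in\{0,\pm1\}^m$, write $s\preceq s'$ if $s'$ agrees with $s$ on the support of $s$.

*Step 1: three moves.* Each of the following moves is a path of pairs that keeps $AHC$ fixed and does not enlarge the row space of $H$.

*Shearing.* Suppose that $a_i\ne0$ and $\operatorname{sign}[\epsilon a_i]\preceq\operatorname{sign}[a_j]$ for some $j\ne i$ and $\epsilon\in\{\pm1\}$. Set
$$a_i[t]:=(1+t)a_i,\qquad a_j[t]:=a_j-t\epsilon a_i,\qquad h_i[t]:=\frac{h_i+t\epsilon h_j}{1+t},$$
and increase $t$ from zero until a nonzero entry of $a_j$ first vanishes. The sum $a_ih_i^\top+a_jh_j^\top$ does not change. In row $\mu$, the entry $A_{\mu i}$ gains $t|A_{\mu i}|$ in absolute value, and $A_{\mu j}$ loses the same amount. Finally, $\|h_i[t]\|_q\le1$ by convexity.

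*Pruning.* Suppose that row $\mu$ of $A$ has more than $D$ nonzero entries. There is a $z\ne0$, supported on these entries, with $z^\top HC=0$. Choose its sign such that $\sum_i\operatorname{sign}[A_{\mu i}]z_i\le0$. At least one term of this sum is then negative. Add $tz^\top$ to the row, and increase $t$ until a nonzero entry first vanishes. The $\ell_1$-norm of the row does not increase.

*Rerouting.* Suppose that $a_i=0$, and let $\mu$ be any row. First move $h_i^\top$ linearly to the $\mu$th row of $AH$, which has $\ell_q$-norm at most one. Then move the $\mu$th row of $A$ linearly to $e_i^\top$.

*Step 2: freeing a neuron.* Shearing and pruning both reduce the number of nonzero entries of $A$. After finitely many moves, neither applies. Let $w'$ be the number of nonzero columns at that time.

Since no shearing applies, the $2w'$ vectors $\pm\operatorname{sign}[a_i]$ with $a_i\ne0$ are distinct and pairwise incomparable. Build a random chain in $\{0,\pm1\}^m$ by starting at zero and filling in the coordinates in random order with random signs. A given vector with $k\ge1$ nonzero entries lies on this chain with probability
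$$\frac1{2^k\binom mk}\ge\frac1{2N[m]}.$$
The chain contains at most one of our vectors. Hence $w'\le N[m]$.

Next, let $m_1$ be the number of columns with exactly one nonzero entry. Since no shearing applies, each such entry is the only nonzero entry in its row. Since no pruning applies, the other rows have at most $(m-m_1)D$ nonzero entries in total, and every other nonzero column uses at least two of them. Hence
$$w'\le m_1+\frac{(m-m_1)D}2\le\frac{mD}2.$$
We conclude that $w'<w$, so $A$ has a zero column.

*Step 3: induction.* Reroute the first output to this column. If $m\ge2$, set that row and that column aside. We have $N[m]\ge2N[m-1]\ge N[m-1]+1$, because $\binom m{k+1}\ge\binom{m-1}k$. Together with $D\ge2$, this gives
$$w-1>\min\bigl\{N[m-1],(m-1)D/2\bigr\}.$$
We can thus repeat the argument until the rows of $A$ are distinct standard basis vectors.

Since $w>m$, a zero column remains, and rerouting an output to it frees that output's former column. For $\mu=1,\dots,m$ in turn, vacate column $\mu$ in this way if it is occupied, and then reroute output $\mu$ to it. The result is $A=(I_m,0)$. ∎

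### A.8 Proofs of Lemmas 13, 14, and 15

**Proof of Lemma 13.** For an integer $T\ge1$, let $H_T$ minimize the coercive, continuously differentiable function
$$H'\mapsto\sum_{i=1}^w\bigl(1+\|h_i'\|_q^q\bigr)^T$$
on the affine space $\{H':AH'=AH\}$. The gradient at $H_T$ equals $A^\top\Lambda$ for some matrix $\Lambda$. For the rows $h_{T,i}$ of $H_T$, this means that $c_i\,\phi^{-1}[h_{T,i}]=\Lambda^\top a_i$ with constants $c_i>0$.

All rows of $H_T$ are thus values of the map $v\mapsto\phi[\Lambda^\top v]$. This map is a homogeneous polynomial of degree $q^*-1$ in $m$ variables, so its values lie in the span of at most $m^{q^*-1}$ coefficient vectors. Hence $\operatorname{rank}H_T\le m^{q^*-1}$.

Comparing $H_T$ with $H$ gives $1+\|h_{T,i}\|_q^q\le2w^{1/T}$. A subsequence of $(H_T)$ therefore converges to a matrix $H'$ with $|||H'|||_q\le1$. The identity $AH'=AH$ and the rank bound pass to the limit. ∎

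**Proof of Lemma 14.** Suppose that $\sum_ic_i\phi_{s_i}=0$ with, say, $c_1\ne0$. Choose $u\perp s_1$ such that $u^\top s\ne0$ for all $s\in\{0,\pm1\}^m\setminus\{0,\pm s_1\}$. Then $u+ts_1\in\Omega$ for small $t\ne0$, and the functions $t\mapsto\phi[(u+ts_1)^\top s_i]$ with $i\ne1$ are analytic near zero.

Hence $\phi[t]$ agrees, for small $t\ne0$, with a function that is analytic near zero. That function equals $t^{q^*-1}$ for $t>0$. Thus $q^*-1$ is an integer, and the same formula holds for $t<0$. Since $\phi$ is odd, $q^*-1$ is odd, which contradicts the assumption. ∎

**Proof of Lemma 15.** Finitely many of the vectors $(\phi_{s_1}[u],\dots,\phi_{s_w}[u])$, $u\in\Omega$, span the same subspace as all of them. Let $U\subset\Omega$ be a finite set that contains the corresponding points and is invariant under signed permutations of the coordinates. Let $\Lambda$ have the columns $\kappa u$, $u\in U$, with a constant $\kappa>0$. Properties 1 and 3 hold for every $\kappa$.

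Let $s\in\{0,\pm1\}^m$ have $k$ nonzero entries. The vector
$$\Lambda\,\phi[\Lambda^\top s/k]=\sum_{u\in U}\kappa u\,\phi[\kappa u^\top s/k]$$
is fixed by every signed permutation that fixes $s$, so it equals $cs$ for a scalar $c$. Taking the inner product with $s/k$ gives $c=\|\Lambda^\top s/k\|_{q^*}^{q^*}>0$. By symmetry, $c$ is the same for all such $s$.

Choose $\kappa$ such that $c=1$. Then $\Lambda h_i=s_i$. If $q<\infty$, we have $\|h_i\|_q^q=c=1$. If $q=\infty$, the entries of $h_i$ are $\pm1$. This proves Property 2. ∎
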